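# Private K-clique Estimation at the Cost of Approximate Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Without privacy, the number $T$ of $k$-cliques in a graph can be approximated in sublinear time. Private algorithms whose error adapts to the input have been far slower. They either bound a sensitivity over all pairs of vertices or solve a linear program with one variable per clique.

We show that this gap is unnecessary. Any approximate counter for a pattern, used as a black box, yields a pure $\epsilon$-differentially private counter with optimal down-sensitivity error, under edge or node privacy. This gives private $k$-clique counting within the sublinear time bound of Eden, Ron and Seshadhri, on graphs where a few individuals do not dominate the count. It also shows that optimal private counting of connected patterns is fixed-parameter tractable exactly when approximate counting is. This covers paths and trees, where exact counting is #W[1]-hard. Finally, given random edge samples, we obtain relative error $O(\alpha)$ in time $O(m^{k/2}\log^2 n/(\alpha^2T))$ whenever privacy permits that error, up to a logarithmic factor. This time does not depend on $\epsilon$, and it nearly matches a lower bound for non-private algorithms.

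## 1 Introduction

Clique counts are basic statistics in graph mining, and on large networks they are estimated by sampling. For a graph with $n$ vertices, $m$ edges and $T$ cliques of size $k$, Eden, Ron and Seshadhri [11] obtain a $(1\pm\alpha)$-approximation in time roughly $n/T^{1/k}+m^{k/2}/T$.

Differential privacy (DP) complicates this picture. One edge can create $\Theta(n^{k-2})$ cliques, so useful noise must depend on the input. Nguyen, Mishra and Vullikanti [18] speed up the computation of such noise by approximating the ladder function of [22]. Their bounds still include either a sum over all vertex pairs or a term $n\mathcal D^k$, where $\mathcal D$ is the degeneracy. They also find that accuracy suffers when the count itself is approximated, and they ask for a better way to use approximation. We show that ordinary approximate counting is enough.

Our benchmark for error is the *down sensitivity* $DS_t(G)$. This is the largest number of cliques destroyed by deleting $t$ edges, or $t$ vertices under node privacy. It is at most $t$ times the local sensitivity $LS$, and it can be much smaller. For example, it is zero on a balanced complete $(k-1)$-partite graph, where $LS=\Theta(n^{k-2})$.

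**Table 1.** Algorithms for fixed $k$. Here $\mathsf E=n/T^{1/k}+m^{k/2}/T$, and $O^*$ hides $\mathrm{poly}(\log n,1/\alpha,1/\epsilon)$. The quantity $S\ge LS$ is the smooth bound of [18]. The parameters are $t=O(\epsilon^{-1}\log\log n)$ and $s=O(\epsilon^{-1}\log\frac{\log n}{\alpha\epsilon})$. The last two time bounds hold under the conditions in the theorems.

| Method | Privacy | Scale of error | Total time |
|---|---|---|---|
| Sampling [11] | none | $\alpha T$ | $O^*(\mathsf E)$ |
| Transformation of [4], applied to [11] | edge | $\alpha T+n^{k-2}/\epsilon$ | $O^*(\mathsf E)$ |
| Ladder function [22] | edge | at least $LS/\epsilon$ | at least exact counting |
| FastApproxCliqueDP, direct [18] | edge, $(\epsilon,\delta)$ | $(\alpha T+S)/\epsilon$ | includes $n\mathcal D^k+m$ |
| Theorem 4.6 | edge or node, pure | $\alpha T+DS_t$ | $O^*(\mathsf E)$ |
| Theorem 4.7 | edge or node, pure | $\alpha T+DS_s$ | $O(m^{k/2}\log^2n/(\alpha^2T))$ |

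**Our contributions.**

(1) We reduce private counting to approximate counting for every pattern (Theorem 4.1). The reduction sees only approximate, unweighted counts of subgraphs of the input. It needs no list of copies, no sampler and no sensitivity estimate. Its error is $O(\alpha T+DS_t)$, and the order of $t$ cannot be improved (Theorem 5.1).

(2) For connected patterns, we show that private counting with error $O(DS_t)$ is fixed-parameter tractable if and only if approximate counting is (Theorem 4.5). Paths and trees, which [18] singles out, can be counted in time $(k/\epsilon)^{O(k)}\mathrm{poly}(n)$.

(3) We give sublinear-time private algorithms for $k$-cliques (Theorems 4.6 and 4.7). To our knowledge, they are the first to combine the non-private time bounds with down-sensitivity error. The second has no dependence on $\epsilon$ in its time bound, and its dependence on $m$, $T$ and $\alpha$ is optimal (Theorem 5.2).

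Privacy holds on all graphs in every result.

## 2 Related work

Smooth sensitivity [19] and ladder functions [22] calibrate noise to an upper bound on $LS$. Approximations of these bounds were developed for triangles in [17] and for cliques in [18]. Blocki et al. [4] privatize approximation algorithms as black boxes, including a sublinear triangle counter. Their error scales with the global sensitivity.

A second line of work uses linear programs over all copies of the pattern [16, 6, 21, 7, 13]. It already achieves error of the kind considered here. In particular, our score is a fractional version of the deletion distance in the shifted inverse mechanism of Fang, Dong and Yi [13]. The new step is to evaluate it from approximate counts. Qiu, Xiao and Yang [20] use sampling to make private join aggregation more scalable. Black-box methods for general monotone statistics either make exponentially many evaluations in $1/\epsilon$ or measure accuracy against subsamples of the data; see [5].

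We also use the relaxation method for linear inequalities [1], the clique sampler of Fichtenberger, Gao and Peng [14], and the randomly shifted rounding familiar from replicable algorithms [15]. The lower bounds adapt a packing argument [8] and constructions from [12, 3].

## 3 Preliminaries

Graphs have the public vertex set $[n]$. The pattern $H$ has $k\le n$ vertices, none isolated. We write $T$ for the number of subgraphs of $G$ isomorphic to $H$, called *copies*. Set $M=\max(16,n^k)\ge T$ and $\ell=\lceil\log_2M\rceil$.

Under edge privacy, the *individuals* are the vertex pairs, and neighboring graphs differ in one pair. Under node privacy, the individuals are the vertices, and neighbors differ only in edges at one vertex. Deleting a vertex means deleting its edges.

We identify each copy with its set of individuals, keeping multiplicities. This set has size $r=|E(H)|$ under edge privacy and $r=k$ under node privacy. In both models, *neighbors have the same copies, apart from those containing one individual*.

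An algorithm is $\epsilon$-DP if the probability of each output event changes by a factor of at most $e^\epsilon$ between neighbors. We take $0<\epsilon\le1$. Real arithmetic and random draws have unit cost. Privacy refers to the output and not to the running time.

**Definition 3.1.** $DS_t(G)$ is the maximum number of copies that meet a set of at most $t$ individuals. The *load* of an individual is the number of copies containing it.

Note that $DS_{a+b}\le DS_a+DS_b$. If $T>0$, then $DS_1\ge\max(1,T/n^2)$.

An *approximate counter* takes a graph and an accuracy $\zeta$, and returns the count within a factor $1\pm\zeta$ with probability at least $2/3$. The median of $O(\log(1/\delta))$ runs fails with probability at most $\delta$.

**Problem Statement.** Given an approximate counter, release $T$ with $\epsilon$-DP and error $O(\alpha T+DS_t)$, for $t$ as small as possible and at a cost close to that of the counter.

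**Lemma 3.2** (AboveThreshold [9, Theorem 3.23]). *Add $\mathrm{Lap}(16/\epsilon)$ to a threshold and independent $\mathrm{Lap}(32/\epsilon)$ noise to each entry of a sequence. Report the first position, if any, whose noisy entry reaches the noisy threshold. If two sequences differ by at most $4$ in each entry, their outcome probabilities differ by a factor of at most $e^{\epsilon/2}$.*

The next lemma is a standard way to obtain pure DP; see, e.g., [4].

**Lemma 3.3.** *Let $P^*$ be an $\epsilon$-DP mechanism with finite range $Y$. Suppose $P_G$ is a distribution on $Y$ within total variation distance $\delta\le\epsilon\xi/(4|Y|)$ of $P^*_G$, for every $G$. Then $(1-\xi)P_G+\xi\,\mathrm{Unif}(Y)$ is $\epsilon$-DP.*

*Proof.* For neighbors, $P_G(y)\le e^\epsilon P_{G'}(y)+(1+e^\epsilon)\delta$. The last term is at most $4\delta\le(e^\epsilon-1)\xi/|Y|$, so the uniform part absorbs it. ∎

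## 4 Approach

Fix $\alpha\in[1/M,1/12]$ and $\beta\in(0,1)$, and put
$$t=\Big\lceil\frac{1024}{\epsilon}\ln\frac{\ell}{\beta}\Big\rceil,\qquad c=\Big\lceil\frac{1024}{\epsilon}\ln\frac{\ell}{\alpha\beta}\Big\rceil .$$

**Theorem 4.1.** *Given any approximate counter for $H$, Algorithm 2 below is $\epsilon$-DP. With probability at least $1-\beta$, its output $\widehat T$ satisfies*
$$T-8DS_t(G)-3\alpha T\le\widehat T\le T .$$
*It calls the counter at most $Q$ times, on subgraphs of $G$ and with accuracy $1/Q$, where*
$$Q=(rc)^{O(r)}\big(\ell/(\alpha\beta)\big)^{O(1)} .$$
*The hidden constants are absolute. Apart from providing these subgraphs, it performs at most $Q$ operations.*

We first hash the individuals into a small number of buckets. We then score each candidate answer $y$ by the fractional number of buckets that must be deleted to reduce the count to $y$. This score has sensitivity one, so it supports a private search.

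The difficulty is to compute the score on *every* input. A neighbor of a well-behaved graph may have far more copies, so an error that is small relative to $T$ need not be small relative to $y$. The score also involves weighted copies, while the counter is unweighted. Inclusion–exclusion can introduce weights, but cancellation usually destroys relative accuracy. We choose the constraints of the linear program so that no term in the inclusion–exclusion exceeds the size of the family being counted.

### 4.1 Buckets and the score

Let $\theta=\beta\alpha^2/(32rc^2)$ and $B=\lceil8r^2/(\beta\theta^2)\rceil$. Let $h$ assign every possible individual an independent uniform bucket in $[B]$. Its values are drawn when first needed.

Replace each copy by its image under $h$, which is a nonempty set of at most $r$ buckets. Write $DS'_s$ for the down sensitivity of this multiset, with buckets as the individuals.

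**Lemma 4.2.** *With probability at least $1-\beta/8$, we have $DS'_s\le DS_s+\alpha T$ for all $s\le c$.*

*Proof.* Assume $T>0$. Call an individual heavy if its load exceeds $\theta T$. There are at most $r/\theta$ heavy individuals. The probability that two of them share a bucket is at most $r^2/(2\theta^2B)\le\beta/16$.

Let $Z_b$ be the total load of the other individuals in bucket $b$. Then
$$\mathbb E\sum_bZ_b^2\le(\theta r+r^2/B)T^2\le2\theta rT^2 .$$
By Markov's inequality, $\max_bZ_b>\alpha T/c$ has probability at most $2\theta rc^2/\alpha^2=\beta/16$.

Outside these two events, any $s\le c$ buckets contain at most $s$ heavy individuals, together with others of total load at most $\alpha T$. ∎

Through Section 4.2, $K$ ranges over the hashed copies. For $S\subseteq[B]$, let $f(S)$ be the number of $K\subseteq S$. This is the count in the subgraph $G_S$ obtained by deleting all individuals hashed outside $S$.

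For $x\in\mathbb R^B_{\ge0}$, write $x(K)=\sum_{i\in K}x_i$, and define
$$\Psi(x)=\sum_K\big(1-x(K)\big)_+,\qquad q(y)=\min\{\|x\|_1:x\ge0,\ \Psi(x)\le y\}.$$

**Lemma 4.3.** *Fix $h$ and $y\ge0$.*

(a) *$q(y)=0$ if and only if $y\ge T$.*

(b) *$q(y)$ changes by at most $1$ between neighbors.*

(c) *If $q(y)\le s$ for an integer $s\ge1$, then $y\ge T-2DS'_s$.*

(d) *If $(1-1/B)\Psi(x)\le y$ for some $x\ge0$, then $q(y)\le\|x\|_1+1$.*

*Proof.* Part (a) holds because $\Psi(0)=T$. For (b), take a feasible vector for one graph and add $1$ at the bucket of the differing individual. The result is feasible for the other graph.

For (c), let $x$ be feasible with $\|x\|_1\le s$. Make $s$ independent draws, each selecting bucket $i$ with probability $x_i/s$ and otherwise selecting nothing. A copy $K$ is hit with probability at least $1-e^{-x(K)}\ge\frac12\min(1,x(K))$. Hence $2DS'_s\ge T-\Psi(x)\ge T-y$.

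For (d), add $1/B$ to every coordinate of $x$, and use $(a-1/B)_+\le(1-1/B)a_+$ for $a\le1$. ∎

### 4.2 Algorithm Score.Test for black-box approximation of the score

Set
$$\gamma=\frac1{2r(c+1)},\quad\Gamma=\big(4r(c+1)^2\big)^r,\quad\eta=\frac1{20B},\quad\zeta=\frac{\eta}{4(c+1)^2\Gamma},\quad\kappa=25B(c+1)^2 .$$
For a candidate $y\ge1$, we only need estimates satisfying
$$|\tilde f(S)-f(S)|\le\zeta\,\big(f(S)+y\big).\tag{1}$$
An approximate counter provides these. The additive slack will matter in Section 4.4.

Given $x\ge0$ with $\|x\|_1\le c$, define
$$L=\{i:x_i>\gamma\},\qquad\mathcal A=\{A\subseteq L:|A|\le r,\ x(A)\le1-2r\gamma\},\qquad\mathcal F=\{K:K\cap L\in\mathcal A\}.$$
Let $N=|\mathcal F|$, and let $d_i$ be the number of members of $\mathcal F$ containing $i$. Put $S_A=([B]\setminus L)\cup A$. Since $f(S_A)$ counts the copies with $K\cap L\subseteq A$, inclusion–exclusion gives
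$$\begin{aligned}N&=\sum_{A\in\mathcal A}\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}f(S_{A'}),\\ N-d_i&=\sum_{A\in\mathcal A}\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}f(S_{A'}\setminus\{i\}).\end{aligned}\tag{2}$$
Because $|L|\le c/\gamma$, each double sum has at most $2^r(|L|+1)^r\le\Gamma$ terms.

> **Algorithm 1: Score.Test$(y,j)$**, for $y\ge1$ and an integer $0\le j<c$
>
> Set $x=0$. Repeat the following $\lfloor c^2\kappa/(4\eta^2)\rfloor+1$ times.
> 1. Compute $\tilde N$ and $\tilde d$ from (2), with $\tilde f$ in place of $f$.
> 2. Set $\lambda=\tilde N-\langle\tilde d,x\rangle$. If $\lambda\le(1+10\eta)y$, **accept**.
> 3. Replace $x$ by the Euclidean projection of $x+\frac{2\eta}{\kappa\lambda}\tilde d$ onto $P_j=\{z\ge0:\|z\|_1\le j\}$.
>
> If no round accepts, **reject**.

**Lemma 4.4.** *Suppose all estimates satisfy (1). If $q(y)\le j$, then Score.Test accepts. If it accepts, then $q(y)\le j+2$.*

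*Proof.* Consider one round, and define the affine function
$$\Lambda(z)=\sum_{K\in\mathcal F}\big(1-z(K)\big)=N-\langle d,z\rangle .$$
Clearly $\Lambda(z)\le\Psi(z)$ for every $z\ge0$.

Each $K\in\mathcal F$ has $x(K)\le(1-2r\gamma)+r\gamma$, so it contributes at least $r\gamma$ to $\Lambda(x)$. Therefore
$$N\le2(c+1)\Lambda(x).\tag{3}$$
Let $x'=x/(1-2r\gamma)=(1+1/c)x$, so that $\|x'\|_1\le j+1$. Each $K\notin\mathcal F$ has $x'(K)>1$. Therefore
$$\Psi(x')\le\Lambda(x).\tag{4}$$

**Error of the estimates.** The family $\mathcal A$ is closed under taking subsets. Thus every copy counted by any term of (2) belongs to $\mathcal F$, and every value of $f$ in (2) is at most $N$. By (1),
$$|\tilde N-N|\le\Gamma\zeta(N+y),\qquad|\tilde d_i-d_i|\le2\Gamma\zeta(N+y).$$
Write $\tilde\Lambda(z)=\tilde N-\langle\tilde d,z\rangle$. Using (3), for every $z\in P_j$ and every $i$,
$$\max\big(|\tilde\Lambda(z)-\Lambda(z)|,\,|\tilde d_i-d_i|\big)\le(2c+1)\Gamma\zeta(N+y)\le\eta\big(\Lambda(x)+y\big).\tag{5}$$

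**The round accepts.** Then (5) gives $(1-\eta)\Lambda(x)\le(1+11\eta)y$. Since $(1-20\eta)(1+11\eta)\le1-\eta$, we get $(1-1/B)\Lambda(x)\le y$. Now (4) and Lemma 4.3(d) give $q(y)\le j+2$.

**The round does not accept.** Then $\lambda>(1+10\eta)y$. By (5), $\Lambda(x)\le2\lambda$, so the errors in (5) are at most $3\eta\lambda$. Put $g=\tilde d/\lambda$. From $0\le d_i\le N$ and (3), we have $|g_i|\le5(c+1)$. Hence $\|g\|_2^2\le\kappa$.

Suppose $q(y)\le j$, and fix $x^*\in P_j$ with $\Psi(x^*)\le y$. Then
$$\tilde\Lambda(x^*)\le y+3\eta\lambda\le\Big(\frac1{1+10\eta}+3\eta\Big)\lambda\le(1-2\eta)\lambda .$$
Since $\tilde\Lambda(x)=\lambda$, this says that $\langle g,x^*-x\rangle\ge2\eta$. Projection onto $P_j$ does not increase the distance to $x^*$. Step 3 therefore decreases $\|x-x^*\|_2^2$ by at least
$$8\eta^2/\kappa-4\eta^2/\kappa=4\eta^2/\kappa .$$
The initial squared distance is at most $c^2$, so some round must accept. ∎

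Define $\tilde q(y)$ as the least $j<c$ that Score.Test accepts, or $c$ if there is none. When all estimates satisfy (1), Lemma 4.4 gives
$$\min(q(y),c)-2\le\tilde q(y)\le\min(q(y),c)+1.\tag{6}$$
Computing $\tilde q(y)$ takes $O(B^4c^5\Gamma)$ estimates.

### 4.3 Algorithm CountDP

For $0<a<1$, let
$$Y(a)=\{0\}\cup\{M(1-a)^i:i\in\mathbb Z_{\ge0},\ M(1-a)^i\ge1\}.$$
Then $|Y(a)|\le2\ell/a$, and consecutive elements $v<v^+$ satisfy $v\ge(1-a)v^+-1$.

The procedure $\mathrm{Search}(Z,s)$ scans the elements of $Z$ other than $\min Z$, in decreasing order. It applies Lemma 3.2 to their scores $\tilde q$, with threshold $s/2$. It returns the element where the scan stops, or $\min Z$ if the scan does not stop.

> **Algorithm 2: CountDP**
> 1. Draw $h$. Let $Y$ be the sumset $Y(\alpha)+Y(1/\ell)$, and let $\delta=\epsilon\beta/(16|Y|)$.
> 2. Compute each score when it is first needed. Amplify the counter so that (6) fails with probability at most $\delta/|Y|$ for each score.
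> 3. Set $y_0=\mathrm{Search}(Y(\alpha),c)$.
> 4. Set $y_1=\mathrm{Search}(y_0+Y(1/\ell),t)$.
> 5. With probability $\beta/4$, return a uniform element of $Y$. Otherwise return $y_1$.

The second search has only $O(\ell^2)$ candidates. This is why $t$ does not depend on $\alpha$.

*Proof of Theorem 4.1.* **Privacy.** Fix $h$, and imagine that the scores of all nonzero elements of $Y$ are computed in advance. Call this table valid if every entry satisfies (6). It is valid with probability at least $1-\delta$.

By (6) and Lemma 4.3(b), any two valid tables for neighboring graphs differ by at most $4$ in each entry. By Lemma 3.2 and composition, they give distributions of $y_1$ within a factor $e^\epsilon$ of each other. Averaging over valid tables shows that the law of $y_1$ conditioned on validity is $\epsilon$-DP. Lemma 3.3 now applies with $\xi=\beta/4$. Since $h$ is independent of $G$, the whole algorithm is $\epsilon$-DP.

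**Accuracy.** In $\mathrm{Search}(Z,s)$, all noise variables have magnitude at most $s/8$, except with probability $|Z|e^{-\epsilon s/256}$. Our choices of $c$ and $t$ make this at most $\beta/8$ in each search. Assume these bounds on the noise, a valid table and the conclusion of Lemma 4.2, and assume that Step 5 returns $y_1$. Together these hold with probability at least $1-\beta$.

If a scan stops at $y$, then $\tilde q(y)\ge s/4>1$. Thus $q(y)>0$, and so $y<T$. It follows that $y_0\le y_1\le T$, and that neither scan stops at its first element.

If a scan passes $y$, then $\tilde q(y)<3s/4$. By (6), $q(y)\le s$. Lemmas 4.2 and 4.3(c) then give $y\ge T-2DS_s-2\alpha T$. Apply this to the element just above the one returned in each search. The spacing of the grids yields
$$T-y_0\le2DS_c+3\alpha T+1,\qquad T-y_1\le2DS_t+2\alpha T+\frac{T-y_0}{\ell}+1 .$$
Since $\alpha\ge1/M$, we have $c\le2\ell t$, and hence $DS_c\le2\ell\,DS_t$. As $\ell\ge4$,
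$$T-y_1\le6DS_t+3\alpha T+2 .$$
If $T>0$, then $DS_t\ge1$ and the claim follows. If $T=0$, then $y_1=0$.

**Cost.** At most $|Y|\le4\ell^3/\alpha$ scores are computed. Also $B=(rc/(\alpha\beta))^{O(1)}$ and $\Gamma=(rc)^{O(r)}$. So the number of calls, the value $1/\zeta$ and the remaining work are all bounded by a $Q$ of the stated form. ∎

The exponent of $1/\alpha$ in $Q$ does not depend on the pattern. We can therefore remove the term $\alpha T$ at polynomial cost.

**Theorem 4.5.** *Let $\mathcal C$ be a class of connected patterns, and fix either privacy model.*

(a) *Suppose $\mathcal C$ has an approximate counter running in time $g(k)\,\mathrm{poly}(n,1/\zeta)$. Then it has an $\epsilon$-DP algorithm with error at most $11DS_t$ with probability $0.9$, where $t=O(\epsilon^{-1}\log(k\log n))$. On every graph, the algorithm runs in time $g(k)(r/\epsilon)^{O(r)}\mathrm{poly}(n)$.*

(b) *Conversely, suppose that for some fixed $\epsilon$, an algorithm achieves error $O(DS_t)$ with probability $0.9$, for such a $t$, in time $g(k)\,\mathrm{poly}(n)$. Then $\mathcal C$ has an approximate counter running in time $g(k)\,\mathrm{poly}(n,1/\zeta)$.*

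*Proof.* For (a), assume $n\ge4$, and apply Theorem 4.1 with $\alpha=n^{-2}$ and $\beta=0.1$. Then $\alpha T\le DS_t$ and $c=O(\epsilon^{-1}\log n)$. The inequality $(\ln n)^a\le a!\,n$ gives $Q\le(r/\epsilon)^{O(r)}\mathrm{poly}(n)$.

For (b), run the algorithm on $R$ disjoint copies of $G$. Because the pattern is connected, the count is $RT$ and the down sensitivity is at most $tT$. The relative error is thus $O(t/R)=O(\log(Rn)/R)$. This is at most $\zeta$ for a suitable $R=O(n/\zeta^2)$. ∎

Patterns of bounded treewidth have approximate counters with $g(k)=k^{O(k)}$ [2], and they have $r=O(k)$. They can therefore be counted privately in time $(k/\epsilon)^{O(k)}\mathrm{poly}(n)$. Exact counting is #W[1]-hard already for paths [10].

### 4.4 Sublinear estimation of $k$-cliques

From now on, $H$ is the $k$-clique for a fixed $k\ge3$, and hidden constants may depend on $k$. The *standard query model* gives the value of $n$ and allows degree, $i$-th neighbor and adjacency queries.

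We use the following result of [11]. In this model, there is an approximate counter whose expected running time is
$$\big(n/T^{1/k}+m^{k/2}/T\big)\,\mathrm{poly}(\log n,1/\zeta).$$

**Theorem 4.6.** *Let $\beta=0.05$. In the standard query model, there is an $\epsilon$-DP algorithm, for either privacy model, such that the following hold together with probability at least $0.9$.*

(a) *The error is at most $8DS_t+3\alpha T$, where $t=O(\epsilon^{-1}\log\log n)$.*

(b) *If $T>0$ and $DS_c\le T/8$, where $c=O(\epsilon^{-1}\log\frac{\log n}{\alpha})$, then the running time is*
$$\big(n/T^{1/k}+m^{k/2}/T\big)\,\mathrm{poly}(\log n,1/\alpha,1/\epsilon).$$
*On other graphs, the same bound holds with $T$ replaced by $1$.*

The condition in (b) is mild. If it fails, Theorem 5.1(a) shows that every private algorithm has error $\Omega(T/\log\frac{\log n}{\alpha})$ on $G$ or on a nearby subgraph.

*Proof.* We must supply the estimates (1). We cannot run the counter on $G_S$ directly, because its degrees are expensive to compute. We instead build a graph whose degrees do not depend on $S$.

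Let $\Sigma$ be the Cartesian product of $K_k$ and $K_{k-1,k-1}$. Color an edge red if it comes from the first factor, and blue otherwise. Both color classes are $(k-1)$-regular. Every triangle of a Cartesian product lies in a copy of one factor, so every triangle of $\Sigma$ is red. The $k$-cliques of $\Sigma$ are therefore its $2(k-1)$ red copies of $K_k$.

Define $\widehat G$ on $V(G)\times V(\Sigma)$. Join $(u,\sigma)$ to $(v,\sigma')$ in either of two cases:

- $uv\in E(G_S)$ and $\sigma\sigma'$ is red;
- $uv\in E(G)\setminus E(G_S)$ and $\sigma\sigma'$ is blue.

The vertex $(u,\sigma)$ has exactly $k-1$ neighbors for each neighbor of $u$ in $G$. So each query to $\widehat G$ needs $O(1)$ queries to $G$ and evaluations of $h$.

A $k$-clique of $\widehat G$ projects to a $k$-clique of $\Sigma$, so it uses only edges of $G_S$. Hence $\widehat G$ has exactly $2(k-1)k!\,f(S)$ cliques of size $k$.

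Add a disjoint complete graph on $O(y^{1/k})$ vertices that has between $y$ and $O(y)$ cliques of size $k$. Run the counter with accuracy $\zeta/C$ for a large constant $C$. Subtract the known number of added cliques and rescale. This gives (1) in expected time
$$\big(1+n/y^{1/k}+m^{k/2}/y\big)\,\mathrm{poly}(\log n,1/\zeta).\tag{7}$$

Privacy and (a) now follow from Theorem 4.1. Both scans go downward, so every score computed has $y\ge\max(1,y_0)$. Under the condition in (b), the accuracy event in that proof gives
$$y_0\ge T-2DS_c-3\alpha T-1\ge T/2-1 .$$
Thus every call has $y\ge T/4$. By (7), the expected total cost of calls with $y\ge T/4$ is within the stated bound. Markov's inequality adds a failure probability of $0.05$. On other graphs, use $y\ge1$. ∎

### 4.5 Algorithm LazyCliqueDP for running time independent of $\epsilon$

The *augmented model* also gives the value of $m$ and uniform random edges. Both are available when the graph is stored in arrays.

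**Theorem 4.7.** *Let $n^{-k}\le\alpha\le1/(1000r)$. In the augmented model, there are an integer $s=O(\epsilon^{-1}\log\frac{\log n}{\alpha\epsilon})$ and an $\epsilon$-DP algorithm, for either privacy model, such that the following hold together with probability at least $0.9$.*

(a) *The error is $O(\alpha T+DS_s)$.*

(b) *If $T>0$ and $DS_s\le\alpha T$, the running time is $O\big(m^{k/2}\log^2n/(\alpha^2T)\big)$.*

By Theorem 5.1(a), the condition in (b) is necessary for relative error $\alpha$ near $G$, up to a logarithmic factor.

The idea is to round the output of CountDP to a randomly shifted grid. If the down sensitivity is small, a non-private estimate usually determines the rounded value. We can then return that value without running CountDP. This requires a cheap certificate that the down sensitivity is small.

**Lemma 4.8.** *Suppose $m>0$. There is a known $W=O(m^{k/2})$ and a constant-time* global trial *that returns each $k$-clique with probability $1/W$, and otherwise fails. For each edge, or each non-isolated vertex, $i$, there is a constant-time* local trial *that returns each $k$-clique containing $i$ with probability $1/W_i$, and otherwise fails. Each $W_i$ is computable in constant time, and $\sum_iW_i\le W$ in either privacy model.*

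*Proof.* The global trial follows [14]. Let $b=\lceil\sqrt{2m}\rceil$. Draw $\lfloor k/2\rfloor$ uniform oriented edges $(v_1,v_2),(v_3,v_4),\dots$. If $k$ is odd, choose $v_k$ as follows.

- If $\deg(v_1)\le b$, draw a uniform index in $[b]$ and take that neighbor of $v_1$, if it exists.
- Otherwise, take the head $v$ of a uniform oriented edge. If $\deg(v)>b$, keep it with probability $2m/(b\deg(v))$.

Each eligible vertex is chosen with probability $1/b$. Succeed if the tuple is a clique listed in increasing order of degree, with ties broken by label. This gives $W=(2m)^{\lfloor k/2\rfloor}b^{\,k\bmod2}\ge(2m)^{k/2}$.

A local trial draws the missing vertices as shown below. It succeeds if they complete a clique and appear in increasing order of label.

| $i$ | $k$ | Draws | $W_i$ |
|---|---|---|---|
| edge $uv$ | even | $(k-2)/2$ oriented edges | $(2m)^{(k-2)/2}$ |
| edge $uv$ | odd | a neighbor of the endpoint of lower degree, then $(k-3)/2$ oriented edges | $\min(\deg u,\deg v)(2m)^{(k-3)/2}$ |
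| vertex $v$ | even | a neighbor, then $(k-2)/2$ oriented edges | $\deg(v)(2m)^{(k-2)/2}$ |
| vertex $v$ | odd | two neighbors if $\deg(v)^2\le2m$, and otherwise an oriented edge; then $(k-3)/2$ oriented edges | $\min(\deg(v)^2,2m)(2m)^{(k-3)/2}$ |

For vertices, $W_v\le\deg(v)(2m)^{(k-2)/2}$, which gives the bound on the sum. For edges and even $k$, the bound is immediate. For odd $k$, Cauchy–Schwarz gives
$$\sum_{uv\in E}\min(\deg u,\deg v)\le\Big(m\sum_{uv\in E}\deg u\deg v\Big)^{1/2}\le(2m)^{3/2}.\qquad∎$$

Set $\delta_0=\epsilon\alpha/(400\ell)$, and let $s$ be the value of $t$ for $\beta=\delta_0$. Set $w=70000r\alpha$.

For a shift $u\in[0,1)$, let $\rho_u$ round positive numbers down to $\{e^{w(j+u)}:j\in\mathbb Z\}$, with $\rho_u(0)=0$. The outputs of CountDP lie in $\{0\}\cup[1,2M]$. The image $Y_u$ of this set under $\rho_u$ has at most $\ell/\alpha$ elements. Below, $C$ is a large constant.

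> **Algorithm 3: LazyCliqueDP**
> 1. Draw $u$ uniformly. Run global trials until there are $\nu=\lceil C\alpha^{-2}\ln(1/\delta_0)\rceil$ successes, and set $\tilde T=\nu W/(\text{number of trials})$. If $m=0$ or $2\nu W$ trials do not suffice, go to Step 5.
> 2. Use fresh global trials to draw $\mu=\lceil C\alpha^{-1}\ln(1/\delta_0)\rceil$ uniform cliques. Set $\tau=8r\alpha\tilde T/s$.
> 3. For each individual $i$ in these cliques, flag $i$ if $W_i>W/s$. Otherwise estimate its load from $\lceil C(W_i/\tau)\ln(\mu r/\delta_0)\rceil$ local trials, and flag $i$ if the estimate is at least $\tau$.
> 4. Let $I=[\tilde Te^{-700r\alpha},\tilde Te^{700r\alpha}]$. If at most $4\alpha\mu$ sampled cliques contain a flagged individual, and $\rho_u$ takes a single value $z\in Y_u$ on $I$, go to Step 6.
> 5. Run CountDP with $\beta=\delta_0$, and let $z$ be its output rounded by $\rho_u$.
> 6. With probability $1/50$, return a uniform element of $Y_u$. Otherwise return $z$.

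*Proof of Theorem 4.7.* Given $\tilde T$, let $U^-$ be the set of individuals with load at least $2\tau$. Let $U^+$ be the set of those with load at least $\tau/2$ or with $W_i>W/s$. By Chernoff bounds, the following hold together with probability at least $1-\delta_0$.

- If $T>0$, Step 1 produces $\tilde T\in(1\pm\alpha)T$. If $T=0$, it always passes to Step 5.
- Every examined member of $U^-$ is flagged, and every flagged individual is in $U^+$.
- If $U^-$ meets more than $8\alpha T$ cliques, it meets more than $4\alpha\mu$ sampled cliques.
- If $U^+$ meets at most $2\alpha T$ cliques, it meets at most $4\alpha\mu$ sampled cliques.

Call this event $\mathcal E$.

**Privacy and accuracy.** Fix $u$, and imagine running CountDP even when Step 5 is skipped. Suppose $\mathcal E$ holds and Step 5 is skipped. Then $U^-$ meets at most $8\alpha T$ cliques, so
$$DS_s\le8\alpha T+2\tau s\le40r\alpha T .$$
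By Theorem 4.1, except with probability $\delta_0$, the output of CountDP lies in $[(1-323r\alpha)T,T]\subseteq I$. Its rounded value is then exactly $z$.

On every graph, therefore, $z$ equals the rounded output of CountDP except with probability
$$2\delta_0\le\frac{\epsilon/50}{4|Y_u|}.$$
The rounded output is $\epsilon$-DP, so Lemma 3.3 proves privacy for each $u$, and hence overall. Rounding adds error at most $wT$, which proves (a).

**Running time.** Suppose $T>0$, $DS_s\le\alpha T$, and $\mathcal E$ holds. Any $s$ individuals with load at least $\tau/2$ would meet at least $s\tau/(2r)=4\alpha\tilde T>\alpha T$ cliques. So there are fewer than $s$ of them. By Lemma 4.8, fewer than $s$ individuals have $W_i>W/s$.

Thus $|U^+|<2s$, and $U^+$ meets at most $2\alpha T$ cliques. The first condition in Step 4 holds. The interval $I$ contains a grid point with probability at most $1400r\alpha/w=1/50$. Otherwise $\rho_u$ equals $\rho_u(T)\in Y_u$ throughout $I$, and Step 5 is skipped.

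The hypothesis forces $s<n^2$ and $\alpha\ge n^{-2}$, so $\ln(\mu r/\delta_0)=O(\log n)$. Step 1 costs $O(\nu W/T)$. Step 2 costs $O(\mu W/T)$, except with probability $1/50$. Step 3 performs at most $\mu r$ tests, each of cost
$$O\Big(1+\frac{W\log n}{s\tau}\Big)=O\Big(\frac{W\log n}{\alpha T}\Big).$$
The factor $s$ cancels here, and with it the dependence on $\epsilon$. The total cost is $O(W\log^2n/(\alpha^2T))$. Including Step 6, the failure probability is at most $2\delta_0+3/50<0.1$. ∎

## 5 Lower bounds

### 5.1 Error

**Theorem 5.1.** *Consider any $\epsilon$-DP algorithm for $k$-clique counts, in either privacy model.*

(a) *For every $G$, the algorithm has error at least $DS_{\lfloor1/\epsilon\rfloor}(G)/2$ with probability at least $1/(1+e)$, either on $G$ or on a subgraph obtained by deleting at most $1/\epsilon$ individuals.*

(b) *Let $\epsilon\ge n^{-1/3}$, and let $C\ge1$ be a constant. If the error is at most $C\cdot DS_t$ with probability $1/2$ on every $n$-vertex graph, then $t=\Omega(\epsilon^{-1}\log\log n)$.*

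*Proof.* For (a), delete a set attaining the down sensitivity. Consider the event that the output exceeds the midpoint of the two counts. Let $p$ and $p'$ be its probabilities on $G$ and on the subgraph. Group privacy gives $p\le ep'$, so $\max(1-p,p')\ge1/(1+e)$.

For (b), let $s=\lceil4Ct\rceil$. We may assume $s\le\sqrt n$, since otherwise the claim holds. A gadget of level $i$ consists of two non-adjacent vertices, both joined to $2^i$ disjoint cliques of size $k-2$. Let $G_0$ contain $s$ gadgets at each level $1\le i\le J$, where $J=\lfloor\log_2(\sqrt n/(4k))\rfloor$. They fit on $n$ vertices.

Let $G_i$ add the $s$ missing edges at level $i$. It has $s2^i$ cliques of size $k$, and $DS_t(G_i)\le t2^i$. Its output therefore lies in $[\frac34s2^i,\frac54s2^i]$ with probability at least $1/2$. These intervals are disjoint. By group privacy, each has probability at least $e^{-\epsilon s}/2$ on $G_0$. Hence $\epsilon s\ge\ln(J/2)$. ∎

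### 5.2 Running time

The disjoint union in Theorem 4.5(b) can be simulated query by query. So non-private lower bounds apply to private counting, up to $\mathrm{poly}(\log n,1/\alpha,1/\epsilon)$ factors. For Theorem 4.7 under edge privacy, a direct construction loses no such factor.

**Theorem 5.2.** *Fix $C\ge1$. Let $a$ be an integer, and let $p\le1/4$ and $\alpha\le1/(20C)$ satisfy $\alpha^2pa^2\ge100$. Let $s\le\alpha pa^2/2$. Consider the graphs with $m=\Theta(a^2)$, $T=\Theta(pa^k)$ and $DS_s\le\alpha T$, with edges as the individuals. Any algorithm in the augmented model, private or not, that achieves error $C\alpha T$ with probability $0.9$ on these graphs needs $\Omega(m^{k/2}/(\alpha^2T))$ queries.*

*Proof.* Take vertex sets $X,X',Z,Z',V_1,\dots,V_{k-2}$, each of size $a$. Join each $V_i$ completely to $X$, to $Z$ and to every other $V_j$.

Encode a matrix $\chi\in\{0,1\}^{a\times a}$ as follows. If $\chi_{ij}=1$, add the edges $x_iz_j$ and $x'_iz'_j$. Otherwise add $x_iz'_j$ and $x'_iz_j$. The degrees and $m$ do not depend on $\chi$, and each query can be answered by reading at most one bit. Moreover, $T=a^{k-2}\|\chi\|_1$, and every edge has load at most $a^{k-2}$.

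Draw the bits independently, all with mean $p$ or all with mean $(1+10C\alpha)p$. By Chebyshev's inequality, $\|\chi\|_1$ is within a factor $1\pm\alpha$ of its mean with probability at least $0.99$. In that case, $DS_s\le sa^{k-2}\le\alpha T$.

A correct answer is then at most $(1+3C\alpha)pa^k$ under the first distribution, and at least $(1+7C\alpha)pa^k$ under the second. So the algorithm distinguishes them with probability at least $0.89$. Each new bit contributes $O(\alpha^2p)$ to the relative entropy between the two transcripts. By Pinsker's inequality, the number of queries is $\Omega(1/(\alpha^2p))=\Omega(m^{k/2}/(\alpha^2T))$. ∎

## 6 Conclusions

Private subgraph counting with optimal down-sensitivity error needs only an approximate counter. Improvements in approximate counting therefore carry over to edge and node privacy. For cliques with random edge samples, privacy costs only logarithmic factors in time, on essentially all graphs where the requested accuracy is privately achievable.

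These results are asymptotic. The constants and the polynomial overhead of CountDP are large, and we have not implemented the algorithms. Two questions remain open. Can the factor $(rc)^{O(r)}$ be made polynomial in $r$? Can a time bound independent of $\epsilon$ hold in expectation, and on graphs with large down sensitivity?
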